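# Mixing Acceptance Strategies Can Provably Make Crossover Helpful for GSEMO on OneJumpZeroJump

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qian, Tang and Zhou showed on a purpose-built function that the multi-objective algorithm GSEMO profits from mixing elitist and strict elitist acceptance. Their rule compares the offspring with its parent, and random mixing failed in their experiments. We ask what a heuristic selection method has to know in order to profit from these two strategies. We answer this for GSEMO with uniform crossover, applied with constant probability $p_c\in(0,1)$, on the standard benchmark OneJumpZeroJump with gap size $k$. Let $k\ge2$ be constant. Every method that ignores the run, including both pure strategies, needs expected time $(\frac32+o(1))\,en^{k+1}/(1-p_c)$, so crossover only wastes evaluations. The best method that sees the whole past, but decides before the parents are drawn, needs time $n^{\lfloor k/2\rfloor+2}$ up to polylogarithmic factors. The parent-aware rule, extended to two parents, needs $O(n^2\log n)$. If $k\to\infty$ and $k\le(\ln n)/100$, this rule remains polynomial, while all methods of the first two kinds are superpolynomial.

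## 1 Introduction

A selection hyper-heuristic decides, step by step, which of several low-level heuristics a search algorithm should apply. One of the smallest such decisions concerns ties. When an offspring has the same objective vector as a member of the population, *elitist* acceptance keeps the offspring and *strict elitist* acceptance keeps the old member. This choice matters on plateaus [8,9], and Lehre and Özcan [10] proved that mixing acceptance strategies can pay off in single-objective optimization. Recent analyses treat more elaborate selection methods, such as Markov chains [1] and reinforcement learning [12].

Qian, Tang and Zhou [14] brought this topic to multi-objective optimization. Their algorithm GSEMO$_{mixed}$ is elitist exactly when the offspring has the objective vector of its parent. On the artificial function PL, it is exponentially faster than both pure strategies. Their experiments also suggested that choosing the strategy by a coin flip does not achieve this. Is the benefit due to mixing as such, could it be learned from the past, or does it require looking at the current parent and offspring? And does it appear on a problem that was not designed for it?

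We study these questions on OneJumpZeroJump (OJZJ) [7], where two Pareto optimal solutions lie behind gaps of size $k$. Without crossover, GSEMO needs expected time $(\frac32+o(1))en^{k+1}$ for $4\le k=o(n)$ [7], and $\Omega(n^{k+1})$ for $k\in\{2,3\}$ [4]. Crossover is known to speed up NSGA-II [5] and NSGA-III [13] for large $k$. Ren et al. [15] obtained $O(\mu^24^k+\mu n\log n)$ for NSGA-II and SMS-EMOA with population size $\mu=\Omega(n)$, by breaking ties according to Hamming distances. Lv et al. [11] analyzed further distance-based rules on a related problem, and remarked that the wide front of OJZJ may by itself preserve some diversity. For the algorithms with crossover, all these results are upper bounds. We are not aware of a matching lower bound on OJZJ for any of them, or for GSEMO with crossover.

In this paper, we give GSEMO uniform crossover with a constant probability $p_c\in(0,1)$ and prove the following bounds. Here
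$$\Lambda=5^{8k}\ln^{193}n,$$
which is polylogarithmic for constant $k$, and at most $n^{0.13}$ for $k\le(\ln n)/100$ and large $n$.

| The choice of strategy may depend on | Lower bound for every such method (probability $1-o(1)$, $2\le k\le\frac{\ln n}{100}$) | Expected time achieved ($2\le k\le n^{1/3}$) |
|---|---|---|
| time and coin flips | $(n/\Lambda)^{k+1}$ | $O(n^{k+1})$ |
| all earlier iterations | $(n/\Lambda)^{\lfloor k/2\rfloor+2}$ | $O((2k)^kn^{\lfloor k/2\rfloor+2})$ |
| the current parents and offspring | not studied | $O(n^2(4^k+\log n))$ |

For $k\le\frac14\sqrt{\ln n}$, we determine the first row including its leading constant. In this range, crossover slows the usual GSEMO down by the factor $(1+o(1))/(1-p_c)$, however the two strategies are scheduled.

The last row is attained by the rule of [14]. It has the order of the bound in [15] at $\mu=\Theta(n)$, although the rule reads only objective vectors. For $k=\lfloor(\ln n)/100\rfloor$ it is $O(n^{2.02})$, whereas every method that learns only from the past needs time $n^{\Omega(\log n)}$.

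Section 2 fixes the setting. Sections 3 to 5 treat mixing by history, by schedule and by parentage. Section 6 concludes.

## 2 Preliminaries

We maximize two objectives on $\{0,1\}^n$. We write $x\succeq y$ if $x$ is at least as good as $y$ in both, and $x\succ y$ ($x$ *dominates* $y$) if it is also better in one. A solution is *Pareto optimal* if no solution dominates it. The *running time* is the number of evaluations until the population contains every Pareto optimal objective vector.

**Definition 1 (OJZJ [7]).** *For $2\le k<n/2$, let*
$$f_1(x)=\begin{cases}k+|x|_1&\text{if }|x|_1\le n-k\text{ or }x=1^n,\\ n-|x|_1&\text{otherwise,}\end{cases}$$
*and define $f_2$ in the same way with the roles of 0 and 1 exchanged.*

We identify a solution with the *set of its zero positions*, and call the size of this set its *level*. The levels $k,\dots,n-k$ and their solutions are *inner*. The Pareto optimal solutions are $0^n$, $1^n$ and the inner solutions. Every inner solution dominates all solutions that are not Pareto optimal.

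**Algorithm 1 (GSEMO with crossover).** Start with a population $P$ consisting of one uniformly random solution, and repeat:

1. Draw a parent $x$ uniformly from $P$.
2. With probability $p_c$, draw a second parent $y$ uniformly and independently from $P$, and let $z$ take each bit from $x$ or $y$ according to a uniformly random mask. Otherwise let $z=x$.
3. Obtain $x'$ from $z$ by flipping each bit independently with probability $1/n$.
4. Under *elitist* acceptance, reject $x'$ if some $w\in P$ has $w\succ x'$. Under *strict* acceptance, reject it if some $w\in P$ has $w\succeq x'$.
5. If $x'$ is not rejected, delete all $w\in P$ with $x'\succeq w$, and insert $x'$.

We consider three ways of choosing the strategy in step 4.

- **Oblivious:** The sequence of strategies is deterministic, or random and independent of the run. This includes both pure strategies and the coin-flipping GSEMO$_p$ of [14] for every $p=p(n)$.
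- **Adaptive:** The strategy is chosen before step 1, as an arbitrary randomized function of all earlier iterations, including their bit strings. Oblivious methods are a special case.
- **Parent-aware (GSEMO$_{mixed}$):** Acceptance is elitist if every parent of $x'$ has the objective vector of $x'$, and strict otherwise. For one parent this is the rule of [14]; the extension to two parents is ours.

Without crossover, all these methods have the same running time distribution on OJZJ, because the distribution of an offspring's level then depends only on the level of its parent.

Throughout, $p_c\in(0,1)$ is constant, $n$ is sufficiently large, and hidden constants depend only on $p_c$. We use three standard tools.

- **Chernoff's bound.** A sum of independent 0/1 variables with mean at least $\mu$ is at most $\mu-\lambda$ with probability at most $e^{-\lambda^2/(2\mu)}$.
- **Hoeffding's bound.** With $d$ summands, the same probability is at most $e^{-2\lambda^2/d}$.
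- **Multiplicative drift [3].** A process on $\{0,\dots,k\}$ whose expected decrease from each value $v\ge1$ is at least $\gamma v$ reaches 0 in expected time at most $(1+\ln k)/\gamma$.

The population has at most one member per level, so its size $N$ is at most $n+1$. An occupied inner level stays occupied, and we write $X_j$ for the member on level $j$. An iteration selects a given member, skips crossover and flips exactly a given set of $r\ge1$ bits with probability at least
$$\frac{1-p_c}{eNn^r}=\Omega(n^{-r-1}).\tag{1}$$
If $|X_k\cap X_{k+1}|=v$, crossing these two members and then flipping their common zeros generates $1^n$ with probability at least
$$\frac{p_c}{(n+1)^2}\cdot2^{-(2k+1)}\cdot\frac{n^{-v}}4=\Omega(4^{-k}n^{-v-2}).\tag{2}$$
Let $\sigma$ be the first time at which all inner levels are occupied. The following bound is the usual fitness-level argument (cf. [7]).

**Lemma 1.** *For $2\le k\le n^{1/3}$ and any choice of strategies, $\mathbb E[\sigma]=O(n^2\log n)$.*

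*Proof.* The initial solution fails to be inner with probability at most $2n^k2^{-n}$. In that case, (1) yields an inner solution in expected time $O(n^{k+1})$, which contributes $o(1)$ overall. By (1), an occupied inner level $j$ produces level $j-1$ in expected time $O(n^2/j)$, and level $j+1$ in expected time $O(n^2/(n-j))$. Summing over $j$ proves the claim. □

## 3 Mixing by History

In this section we determine what adaptive methods can achieve. Theorem 1 gives the lower bound. Its reason is that the members next to the gap share almost all zeros of the lowest one, and crossover cannot remove a shared zero. Under elitist acceptance, the lowest member quickly overwrites its neighbours with supersets of itself. Under strict acceptance nothing is overwritten, but the members already share these zeros when they are discovered. Theorem 2 shows that for constant $k$ it is essentially optimal to wait until half of the zeros happen to be unshared, and then to freeze the population.

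**Theorem 1.** *Let $2\le k\le(\ln n)/100$. For every adaptive method, the running time on OJZJ is at least $(n/\Lambda)^{\lfloor k/2\rfloor+2}$ with probability $1-o(1)$.*

The proof needs three lemmas. Fix an adaptive method and put
$$\ell=\lceil\ln^{48}n\rceil,\qquad M=5^{k+4}\ell,\qquad L=5^{k+1}M,\qquad B=\Big\lceil\frac{18nL^2}{1-p_c}\Big\rceil .$$
Then $L\le n^{0.033}$ and $L^4=o(\Lambda)$. Let $\tau$ be the first time $1^n$ is generated. We follow the run up to time $\min\{\tau,n^{k+2}\}$.

The *leader* is the inner member of lowest level, and $m$ denotes its current level. We name the following kinds of iterations.

- An *extension* uses no crossover and flips no zero. Its offspring contains its parent.
- A *plain crossover* uses crossover and flips no position at which a parent has a zero. Its offspring contains the intersection of its parents.
- A *mutation step* uses no crossover, flips one zero of the leader and nothing else, and produces a new leader.
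- A *crossover step* is a plain crossover that lowers $m$.
- An iteration is *active* if it is not an extension and all its parents have level at most $5L$. Its *weight* is the number of flipped positions at which some parent has a zero, or 1 if there is none. Other iterations have weight 0.

At most $5L$ members have level at most $5L$. Suppose that $N\ge n/10$. Weight at least $w\ge1$ occurs without crossover with probability at most $(50L/n)(5L/n)^w$. With crossover, the probability is at most $(50L/n)^2$ for $w=1$, and at most $(50L/n)^2(10L/n)^w$ for $w\ge2$. Hence, given the past *and the chosen strategy*,
$$\Pr[\text{weight}\ge w]\le\delta^w/n,\qquad\text{where }\delta=O(L^2/n).\tag{3}$$
This relies on the strategy being chosen before the parents are drawn.

Let $t_1$ and $t_2$ be the first times with $m\le L$ and $m\le M$, respectively. Let $t_3$ be the first time at which $m\le5\ell$, or $B$ elitist iterations have taken place since $t_2$. The iterations in $(t_2,t_3]$ form the *opening phase*.

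To track overwriting, we maintain a *pointer* $\pi$, which equals $m$ at time $t_2$. An elitist extension that adds exactly one zero to $X_\pi$ is an *advance*, and increases $\pi$ by one. When $\pi$ reaches $L$, a *sweep* is complete and $\pi$ is reset to $m$. It is also reset to $m$ whenever an offspring of level at most $L$ is accepted that does not come from an extension. By induction, all members of level at most $\pi$ contain the leader.

A run is *regular* as long as none of the following conditions has been violated.

- **(R1)** The initial level lies in $[n/3,2n/3]$. No offspring has level below $m-n^{0.6}$. An offspring of level $j$ has no parent of level above $5\max\{j,\ell\}$.
- **(R2)** All inner levels are occupied by time $n^{5/2}$.
- **(R3)** After $t_1$, no iteration is active while $N<n/10$ or some level in $[m,L]$ is unoccupied.
- **(R4)** After $t_1$, only mutation steps and crossover steps lower $m$.
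- **(R5)** No elitist iteration of the opening phase is active.
- **(R6)** Up to time $n^{5/2}$, each crossover of parents that differ in $d$ positions chooses the zero in at least $d/2-2\sqrt{d\ln n}$ of them.
- **(R7)** Any $B$ successive elitist iterations after $t_2$ contain at least $3L^2$ advances.

Regularity has three immediate consequences.

First, by (R1), every offspring of level at most $L$ comes from an extension or an active iteration, and $m>L/5>M$ at time $t_1$. By (R3), we therefore have $N\ge n/10$ from time $t_2$ on.

Second, (R1) shows that the value $m_0$ of $m$ at time $t_2$ lies in $(M/5,M]$, and that $1^n$ is not generated up to time $t_3$.

Third, strict acceptance admits only unoccupied levels. So (R3) and (R4) give:

**(S)** After $t_1$, every accepted inner offspring of level at most $L$ comes from an extension, a mutation step, a crossover step or an active elitist iteration.

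**Lemma 2.** *The run is regular up to time $\min\{\tau,n^{k+2}\}$ with probability $1-O(n^{-1/4})$.*

*Proof.* For each condition, we bound the probability that it is the first to be violated.

(R1) The initial level is handled by Hoeffding's bound. Given the parents, the offspring's level is a sum of $n$ independent 0/1 variables, with mean at least the average level of the parents minus 1. So it is below $m-n^{0.6}$ with probability $e^{-\Omega(n^{0.2})}$. If a parent has level $b>5\ell$, the mean is at least $2b/5$, and the level is below $b/5$ with probability at most $e^{-b/20}\le e^{-\ell/4}$. A union bound over $n^{k+2}=e^{O(\ln^2n)}$ iterations suffices.

(R2) Apply Lemma 1 and Markov's inequality.

(R3) Suppose that $N<n/10$ after $t_1$. At least $n/5$ levels in $[m,n/3]$ are unoccupied. The levels of successive leaders differ by at most $n^{0.6}$ and stay occupied. Hence there are $\Omega(n^{0.4})$ occupied levels $j\le n/3$ for which $j+1$ is unoccupied. By (1), $N$ increases with probability $\Omega(n^{0.4}/N)$, and it never decreases. An iteration is active with probability $O(L^2/N^2)$. Summing over the values of $N$, the failure probability is
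$$O\Big(\sum_{N\le n}\frac N{n^{0.4}}\cdot\frac{L^2}{N^2}\Big)=O(L^2n^{-0.4}\log n).$$
Now suppose that $N\ge n/10$ and some level in $[m,L]$ is unoccupied. The lowest such level is filled with probability $\Omega(1/n)$. There are thus $O(nL)$ such iterations in expectation, and by (3) the failure probability is $O(L^3/n)$.

(R4) Any other way of lowering $m$ is an active iteration that either flips at least two zeros without crossover, or is a crossover that is not plain. For $N\ge n/10$, this has probability $O(L^3/n^3)$. Since $m$ can decrease only up to time $\sigma$, the failure probability is $O(L^3\log n/n)$.

(R5) By (3), the failure probability is at most $B\delta/n=O(L^4/n)$.

(R6) By Hoeffding's bound, each iteration fails with probability at most $n^{-8}$.

(R7) By (1), each elitist iteration after $t_2$ is an advance with conditional probability at least $(1-p_c)/(3n)$. The number of advances in $B$ of them thus dominates a binomial variable with mean at least $6L^2$. Chernoff's bound and a union bound give a failure probability of at most $n^{k+2}e^{-3L^2/4}$. □

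If few iterations are elitist, there may be no sweep. We must then exclude that crossover keeps the population diverse while it drives the leader towards the gap. The next lemma does so by a union bound over pedigrees, in the spirit of Witt's family trees [16].

**Lemma 3.** *With probability $1-o(1)$ the following holds. If the run is regular up to $t_3$ and $m\le5\ell$ at time $t_3$, then at that time all members of level at most $M/10$ contain the leader.*

*Proof.* We consider the iterations of the opening phase before which the run has been regular. For a plain crossover among them, define its *gain* $g$ and its *reach* $u$ by
$$g=\max\{0,\,m-\text{level of the offspring}\},\qquad u=(\text{larger level of a parent})-m.$$
Call it *typical* if $g\ge1$ and it satisfies the inequality in (R6). Let $\Gamma$ be the sum of all gains, $s$ the number of typical crossovers, and $U$ the sum of their reaches.

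In a regular run, the typical crossovers are exactly the crossover steps of the phase. In every run $\Gamma\le M$, because a positive gain either lowers $m$ by $g$, or violates (R1) and is the last one counted.

*Step 1: a large reach entails a large expected gain.* Condition on the past, the parents $X,Y$ and the set $F$ of flipped positions of a plain crossover. If the parents differ in $d$ positions, the offspring has level $|X\cap Y|+|F|+S$ with $S\sim\mathrm{Bin}(d,1/2)$. Its mean is at least $m+u/2$. Put $\rho=\sqrt{d\ln n}$. A typical outcome $S=i$ satisfies $d/2-2\rho\le i<d/2-u/2$, so it exists only if $u\le4\rho$.

Let $h=\lfloor d/(28\rho)\rfloor$. If $h\ge1$, then $h\le\rho\le d/28$, and every $j\in(i-h,i]$ lies in $[d/2-3\rho,d/2)$. For these $j$,
$$\frac{\Pr[S=j-1]}{\Pr[S=j]}=\frac j{d-j+1}\ge1-\frac{14\rho}d .$$
Multiplying these ratios gives $\Pr[S=i-h]\ge\frac12\Pr[S=i]$, which is trivially true also for $h=0$. The outcome $i-h$ has gain at least
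$$h+1\ge\frac{\rho}{28\ln n}\ge\frac u{112\ln n}.$$
Summing over the typical outcomes yields $u\Pr[\text{typical}]\le224\ln n\cdot\mathbb E[g]$. Summing over the iterations yields
$$\mathbb E[U]\le224\ln n\cdot\mathbb E[\Gamma].\tag{4}$$

*Step 2: there are few crossover steps.* An iteration is a crossover of reach at most $M^{1/3}$ with probability $O(M^{2/3}/n^2)$, and we consider at most $\sigma$ iterations. At most $U/M^{1/3}$ typical crossovers have a larger reach. Lemma 1, (4) and $\Gamma\le M$ give $\mathbb E[s]=O(M^{2/3}\log n)$. Since $M\ge\ln^{48}n$,
$$\Pr[s>M^{3/4}]=O(M^{-1/12}\log n)=O(\ln^{-3}n).$$

*Step 3: few crossover steps gain little.* Imagine that a mask is drawn in every iteration, whether or not it is used. Call the members at time $t_2$ *founders*. A *pedigree* is a sequence of at most $M^{3/4}$ nodes. Each node specifies an iteration in $(t_2,n^{5/2}]$, later than those of the preceding nodes, and two parents among the founders and preceding nodes. The *value* of a node is the set obtained by crossing the values of its parents with the mask of its iteration, without mutation. A founder is its own value.

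Condition on the run up to $t_2$. For a fixed pedigree, the value of the last node has independent bits and expected size at least $m_0$. Its size is therefore at most $m_0-M^{15/16}$ with probability at most $\exp(-M^{7/8}/2)$. There are at most $2n^{5M^{3/4}}$ pedigrees, and $M^{1/8}\ge\ln^6n$. So with probability $1-O(1/n)$, all values in all pedigrees have size above $m_0-M^{15/16}$.

Assume that this holds, that $s\le M^{3/4}$, and that the run is regular up to $t_3$. Let $Q$ be the set of positions flipped by the mutation steps of the phase. We build a pedigree with one node per crossover step, such that each member of level at most $L$ contains $V\setminus Q$ for some value $V$. This holds at time $t_2$. By (S) and (R5), only two cases arise afterwards.

- The offspring of an extension or a mutation step inherits the value of its parent.
- The parents of a crossover step have level at most $5M\le L$. We cross their values with the same mask, and assign the new node to the offspring.

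If the phase has $s'$ mutation steps, then $|Q|\le s'$, and the final leader has level $m_0-s'-\Gamma\ge|V|-s'$ for some value $V$. Thus $\Gamma\le M^{15/16}$. Including the exceptional events and using (4), we obtain
$$\mathbb E[\Gamma]=O(M/\ln^3n),\qquad\mathbb E[U]=O(M/\ln^2n).$$

*Step 4: some level is bridged by no crossover step.* Say that a crossover step *covers* the levels from $m-g$ to $m+u$. These are at most $2g+u$ levels. By Markov's inequality, $2\Gamma+U<M/10$ with probability $1-o(1)$. In a regular run, some level $c\in(m_0/2,m_0]$ is then uncovered.

Suppose that $m\le5\ell$ at time $t_3$. No step jumps over $c$, so $m=c$ at some time. At that time, the leader is the only member of level at most $c$. We claim that all members of level at most $c$ contain the current leader for the rest of the phase. Extensions and mutation steps preserve this property. A crossover step would have both parents below level $c$, since $c$ is uncovered. Its offspring would then contain the leader and could not lower $m$, a contradiction. As $c>M/10$, the lemma follows. □

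Call a run *good* as long as it is regular and the statement of Lemma 3 has not failed. Let $W_t$ be the total weight of the last $B$ elitist iterations in $(t_2,t]$, or of all of them if there are fewer.

**Lemma 4.** *If $t_3\le t<\tau$ and the run is good up to $t$, then at time $t$ the members of level at most $5\ell$ have at least $k-W_t$ common zeros.*

*Proof.* We may assume $W_t\le k$. For $0\le a\le k$, put $z_a=5^{k+1-a}\max\{m,\ell\}$. After $t_2$ we have $5\ell\le z_a\le L$, and $z_a$ never increases over time. Call the population *$a$-tight* if the members of level at most $z_a$ contain a common set $C$ with $|C|\ge m-a$. We go through the cases in (S) for an $a$-tight population.

- The offspring of an extension contains a parent whose level is no higher. So $C$ can be kept.
- A mutation step lowers $m$ by one. We delete the flipped position from $C$.
- By (R1), both parents of a crossover step have level at most $5\max\{m,\ell\}\le z_a$. So the offspring contains $C$.
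- Consider an active elitist iteration of weight $w\le k-a$. If its offspring has level at most $z_{a+w}$, its parents have level at most $5z_{a+w}\le z_a$, and the offspring misses at most $w$ elements of $C$. We delete these from $C$.

In the first three cases the population stays $a$-tight, and in the last it becomes $(a+w)$-tight. It thus suffices to find a time at which the population is 0-tight, such that all later elitist iterations up to $t$ are counted in $W_t$.

If $(t_2,t]$ contains fewer than $B$ elitist iterations, then $m\le5\ell$ at time $t_3$. At that time $z_0\le M/25$, so the population is 0-tight by Lemma 3.

Otherwise, consider the period spanned by the last $B$ elitist iterations. In it, accepted offspring that are not extensions reset the pointer at most $L+k$ times: at most $L$ steps lower $m$, and at most $k$ elitist iterations are active. By (R7), the period contains at least $3L^2\ge L(L+k+1)$ advances. Some $L$ of them are not separated by such a reset, so a sweep is completed. At that moment the population is 0-tight. □

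*Proof of Theorem 1.* Let the run be good up to a time $t$ with $t_3\le t<\tau$. We bound the probability that the next iteration generates $1^n$ and respects (R1). Without crossover, it is at most
$$\frac{10}n\sum_{j\ge k}n^{-j}\le20n^{-k-1}.\tag{5}$$
With crossover, both parents must have level at most $5\ell$, and all their common zeros must be flipped. By Lemma 4, the probability is at most
$$(50\ell/n)^2\,n^{-\max\{k-W_t,\,0\}}.\tag{6}$$

Next we bound the weights. Count them as zero up to $t_2$, after the run has ceased to be regular, and after $\tau$. Then (3) applies to every iteration. For $\theta=n/\Lambda$ we have $\theta\delta=o(1)$, so the weight $w$ of an elitist iteration satisfies
$$\mathbb E[\theta^w\mid\text{past}]\le1+\frac1n\sum_{j\ge1}(\theta\delta)^j\le1+\frac{2\theta\delta}n .$$
Number the elitist iterations of the run consecutively, and let $W$ be the total weight of a fixed block of at most $2B$ numbers. Since $B\theta\delta/n=O(L^4/\Lambda)=o(1)$, we get $\mathbb E[\theta^W]\le2$. Hence
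$$\Pr[W\ge a]\le2(\Lambda/n)^a\qquad\text{for all }a\ge0.\tag{7}$$

Take $a=\lfloor k/2\rfloor+1\le k$ and $T=(n/\Lambda)^{a+1}$. Any $B$ successive numbers lie in a block of the form $(iB,(i+2)B]$. So the probability that $W_t\ge a$ at some time $t\le T$ of a good run is at most
$$2(T/B+1)(\Lambda/n)^a=o(1).$$
While $W_t\le a-1$, the sum of (5) and (6) is
$$O\big(n^{-k-1}+\ell^2n^{-\lceil k/2\rceil-2}\big)=O(\ell^2n^{-a-1}).$$
Over $T$ iterations this adds up to $O(\ell^2\Lambda^{-a-1})=o(1)$. Together with Lemmas 2 and 3, we obtain $\Pr[\tau\le T]=o(1)$. □

**Theorem 2.** *Let $2\le k\le n^{1/3}$. There is an adaptive method, which knows $k$ and inspects the bit strings, whose expected running time on OJZJ is $O((2k)^kn^{\lfloor k/2\rfloor+2})$.*

*Proof.* The method is elitist until time $\sigma$. Afterwards, while $1^n$ is missing, it is elitist if $v=|X_k\cap X_{k+1}|$ exceeds $\lfloor k/2\rfloor$, and strict otherwise.

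In the first case, let $r=v-\lfloor k/2\rfloor\le\lceil k/2\rceil$. To reach the second case, it suffices to flip in $X_k$ a fixed set of $r$ common zeros and any $r$ common ones. There are at least $\binom{n-2k-1}r\ge(n/2k)^r$ choices. By (1), the expected waiting time is $O((2k)^kn^{\lceil k/2\rceil+1})$.

In the second case, the inner members no longer change. By (2), $1^n$ appears in expected time $O(4^kn^{\lfloor k/2\rfloor+2})$. The method then treats $0^n$ symmetrically. Adding the bound of Lemma 1 completes the proof. □

## 4 Mixing by Schedule

In this section we consider oblivious methods. Such a method cannot freeze the population at a favourable moment, because it does not know when one occurs. At a fixed time, crossover may save $a$ of the $k$ bit flips, but the diversity needed for this is present only with probability $O((\Lambda/n)^a)$. Crossover also loses a factor of about $n$, because it needs two parents near the gap. For small $k$, the gaps are therefore crossed by mutation alone.

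**Theorem 3.** *For every oblivious method, the running time $T$ on OJZJ satisfies the following.*

1. *If $2\le k\le n^{1/3}$, then $\mathbb E[T]\le(\frac32+o(1))\,en^{k+1}/(1-p_c)$.*
2. *If $2\le k\le(\ln n)/100$, then $T\ge(n/\Lambda)^{k+1}$ with probability $1-o(1)$.*
3. *If $2\le k\le\frac14\sqrt{\ln n}$, then $\mathbb E[T]=(\frac32+o(1))\,en^{k+1}/(1-p_c)$.*

*Proof.* We condition on the sequence of strategies, and put $q=(1-p_c)/(en^{k+1})$. A *jump* is an iteration without crossover that turns an inner parent into $0^n$ or $1^n$. After time $\sigma$ we have $N=(1+o(1))n$. Each of the two kinds of jump then has probability
$$\frac{1-p_c}N\sum_{j=k}^{n-k}n^{-j}(1-1/n)^{n-j}=(1+o(1))q,$$
and they exclude each other. Both have occurred after an expected $(1+o(1))(\frac1{2q}+\frac1q)$ further iterations. Since $\mathbb E[\sigma]=o(1/q)$, the first claim follows.

Now let $k\le(\ln n)/100$. As the schedule is fixed, $W_t$ is the weight of a *fixed* block of at most $B$ elitist iterations, with weights counted as in (7). Therefore
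$$\mathbb E\big[n^{-\max\{k-W_t,0\}}\big]\le\sum_{a=0}^k2(\Lambda/n)^an^{a-k}\le4\Lambda^kn^{-k}.$$
By (6), the probability that a good run first generates $1^n$ in a given iteration, and does so with crossover, is
$$O(\ell^2\Lambda^kn^{-k-2}).\tag{8}$$
The sum of (5) and (8) over $(n/\Lambda)^{k+1}$ iterations is $o(1)$. With Lemmas 2 and 3, this proves the second claim.

For the third claim, fix $\xi>0$. We now have $\Lambda^k\le n^{0.81}$, so the sum of (8) over $\xi/q$ iterations is $o(1)$. The sum of (5) over $n^{5/2}$ iterations is also $o(1)$, and $\sigma\le n^{5/2}$ with probability $1-o(1)$. Hence, except with probability $o(1)$, if $1^n$ is found within $\xi/q$ iterations, then it is found by a jump after time $\sigma$. By symmetry, the same holds for $0^n$.

In the $\xi/q$ iterations after $\sigma$, a given kind of jump is absent with probability $e^{-\xi}+o(1)$. Both kinds are absent with probability $e^{-2\xi}+o(1)$. Thus
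$$\Pr[T>\xi/q]\ge2e^{-\xi}-e^{-2\xi}-o(1).$$
Fatou's lemma gives $\liminf q\,\mathbb E[T]\ge\int_0^\infty(2e^{-\xi}-e^{-2\xi})\,d\xi=3/2$, which matches the first claim. □

## 5 Mixing by Parentage

In this section we analyze GSEMO$_{mixed}$. Its elitist part lets each member walk on its own level, and its strict part protects this walk from the other members. The same protection was used on PL in [14]. Here it makes neighbouring members drift apart until they have no zero in common.

That crossover can then cross the gap with probability about $4^{-k}$ is an idea of Jansen and Wegener [6]. Obtaining such parents from separate lineages is familiar from deterministic crowding and island models, which Dang et al. [2] analyzed on the single-objective Jump function.

**Theorem 4.** *Let $2\le k\le n^{1/3}$. The expected running time of GSEMO$_{mixed}$ on OJZJ is $O(n^2(4^k+\log n))$.*

*Proof.* By Lemma 1 and symmetry, it suffices to bound the time to find $1^n$ after $\sigma$. Distinct members have distinct objective vectors. So an inner member can be replaced only by an offspring of which it is the sole parent.

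Let $v=|X_k\cap X_{k+1}|$. Flipping one common zero and one common one in $X_k$ decreases $v$. By (1), this happens with probability $\Omega(v/n^2)$.

For $v$ to increase, one of the two members must be the sole parent, which has probability $O(1/n)$. One of its zeros must be flipped, which has probability at most $(k+1)/n$. The increase is at most the number of flips at positions where only the other member has a zero. This number is independent of the former flips, and has mean at most $(k+1)/n$. The expected increase of $v$ is therefore $O(k^2/n^3)=o(1/n^2)$.

For $v\ge1$, the net expected decrease is thus $\Omega(v/n^2)$. By multiplicative drift, $v$ reaches 0 from any value in expected time $O(n^2\log k)$.

By (2), the expected total number of iterations with $v=0$ before $1^n$ is found is $O(4^kn^2)$. Each of them makes $v$ positive with probability $O(k^2/n^3)$, so this happens $O(4^kk^2/n)$ times in expectation. The expected time to find $1^n$ is therefore
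$$O(4^kn^2)+O\big((1+4^kk^2/n)\,n^2\log k\big)=O(4^kn^2),$$
because $k^2\log k=O(n)$. □

## 6 Conclusion

For GSEMO with crossover on OJZJ, the value of mixing elitist and strict elitist acceptance depends on what the selection method can see. For constant $k$, a schedule gains nothing over the pure strategies, not even in the leading constant. Full knowledge of the past lowers the exponent from $k+1$ to $\lfloor k/2\rfloor+2$, and no further. Comparing the objective vectors of the offspring and its parents removes $k$ from the exponent. Thus the gap between parent-aware and random mixing, which [14] observed experimentally on PL, provably occurs on a standard benchmark once crossover is used.

Our lower bounds are asymptotic, and we have not tried to reduce the large polylogarithmic factor in $\Lambda$. They cover only $k\le(\ln n)/100$, so the separation proved here is superpolynomial but not exponential. Larger gaps remain open, as do algorithms that keep several solutions per objective vector.
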